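# What MCMC optimization of an expected value optimizes in finite time: sharp thresholds for the cooling schedule and the offset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller's Markov chain Monte Carlo algorithm maximizes an expected value $U$ by sampling from a density proportional to $[U+\delta]^J$. We identify the criterion that it maximizes out of equilibrium, and obtain its sharp cooling constant. We also find the exact exponent of the number of iterations needed for an approximate domain optimizer with imprecision $\epsilon$. The exponent has a phase transition near $\delta=1/(8\epsilon)$, and the optimal offset is near $1/(4\epsilon)$.

## I. Introduction

Simulated annealing needs values of the criterion, and these are unavailable when the criterion is an expectation $U(\theta)=E\,g(\boldsymbol x,\theta)$. Müller [2], [3] avoids the difficulty by running the Metropolis-Hastings algorithm on a product of $J$ simulated values of $g+\delta$, where the offset $\delta$ keeps the factors positive. In equilibrium, $\theta$ then has density proportional to $[U+\delta]^J$. The method is used in Bayesian design and decision analysis [4], [5].

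Lecchini-Visintini, Lygeros and Maciejowski [1] gave finite-time guarantees for this method, which they call Algorithm II. They showed that a finite $J$ concentrates the equilibrium on approximate domain optimizers with imprecision $\epsilon$ and residual domain $\alpha$, and they chose $\delta$ to minimize that $J$. Their general bound on the number of iterations is exponential in $1/\epsilon$ for every $\delta$. They suggested algebraic cooling as a route to polynomial bounds.

Adding a constant to $U$ does not move its optimizers, so $\delta$ appears to be a minor parameter. We ask which criterion the chain is maximizing at a finite time, and how the answer depends on $\delta$. A single explicit constant $K=K(\delta)$ governs the three main results.

1. Under a cooling schedule, the chain maximizes an explicit risk-averse criterion. For algebraic schedules this is $E\log(g+\delta)$. The schedule $J_k\sim C\log k$ maximizes $U$ in every problem if and only if $C\le1/K$.
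2. With a uniform proposal and the best constant $J$, the worst-case number of iterations is $\alpha^{-\kappa+o(1)}$, and we determine $\kappa$. For fixed $\delta$ we have $\kappa\sim(1+\delta)K/\epsilon$ as $\epsilon\to0$. Above a critical offset, asymptotic to $1/(8\epsilon)$, we have $\kappa=1$.
3. For exactly one offset, asymptotic to $1/(4\epsilon)$, the algorithm is optimal among all methods that take equally many samples at each point. This includes the leading constant as $\alpha\to0$.

Two lines of earlier work are relevant. The first concerns cooling schedules. Hajek [6] found the sharp constant for deterministic criteria on finite domains. Müller, Sansó and De Iorio [3] proved ergodicity of a version of Algorithm II under logarithmic cooling. Bouttier and Gavra [7] analysed annealing with averaged noisy values, with a general cost bound exponential in $1/\epsilon$.

The second concerns pseudo-marginal chains [8], of which Algorithm II is an example. Convergence bounds are known for product estimators [9] and for independent proposals [10], including cutoff at the exponential of the relative entropy [11]. Those results describe the approach to equilibrium. Ours describe the state when equilibrium need not have been reached. To our knowledge, the limit criterion, the thresholds and the exponent are new.

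Several ingredients are borrowed. The underlying mechanism is the freezing transition of the random energy model [12]. The limit criterion is related to the entropic value-at-risk [13] and includes Kelly's criterion [14], and $e^K$ is Specht's ratio [15]. We use the classical link between rejection sampling and the independence sampler [16], and truncate weights in the spirit of [17].

Section II fixes the setting. Section III treats cooling schedules and Section IV finite-time guarantees. Section V gives numerical examples, Section VI compares the algorithm with other methods, and Section VII concludes. Proofs are in the Appendix.

## II. Approximate optimizers and the algorithm

Let
$$U(\theta)=\int g(x,\theta)P_{\boldsymbol x}(dx;\theta)=:E_\theta\, g,\qquad\theta\in\Theta\subseteq\mathbb R^n.\tag{1}$$

**Assumption 1.** $\Theta$ is a Borel set of finite positive Lebesgue measure, $P_{\boldsymbol x}$ is a Markov kernel, and $g$ is measurable with values in $[0,1]$.

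The domain is fixed, and $\lambda$ denotes the uniform probability on it. A *problem* is a pair $(g,P_{\boldsymbol x})$ satisfying Assumption 1. Throughout, $\epsilon\in(0,\frac12]$, $\alpha,\rho\in(0,1)$ and $\delta>0$.

**Definition 1** ([1]). The set of approximate domain optimizers is
$$\Theta(\epsilon,\alpha)=\{\theta:\lambda(\{\theta':U(\theta')>U(\theta)+\epsilon\})\le\alpha\}.$$

The *confidence* of a method is the infimum, over all problems, of the probability that its output lies in $\Theta(\epsilon,\alpha)$.

A state of Algorithm II is $z=(\theta,x^{(1)},x^{(2)},\dots)$, where samples are generated only when needed. Let $\nu$ be the law of $z$ when $\theta\sim\lambda$ and the $x^{(j)}$ are independent draws from $P_{\boldsymbol x}(\cdot;\theta)$. Put
$$W_J(z)=\prod_{j=1}^J[g(x^{(j)},\theta)+\delta].$$
Fix a nondecreasing schedule of positive integers $J_k$, and proposal densities $q_k(\cdot|\theta)$ with respect to $\lambda$.

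**Algorithm II.** Start from $z_0\sim\nu$. At step $k\ge1$, draw $\tilde\theta_k\sim q_k(\cdot|\theta_{k-1})$ and attach fresh samples to form $\tilde z_k$. Draw $V_k$ uniformly from $[0,1]$. Set $z_k=\tilde z_k$ if
$$V_k\le\frac{q_k(\theta_{k-1}|\tilde\theta_k)}{q_k(\tilde\theta_k|\theta_{k-1})}\,\frac{W_{J_k}(\tilde z_k)}{W_{J_k}(z_{k-1})},\tag{2}$$
and $z_k=z_{k-1}$ otherwise.

When $J$ increases, the current state thus keeps its samples and draws the missing ones afresh, as in [4]. The variant in [3] reuses old samples instead. The two coincide when $J$ is constant.

Our results are expressed through
$$\ell=\log\frac{1+\delta}{\delta},\qquad K=\delta\ell-1-\log(\delta\ell).\tag{3}$$
One has $0<K\le\ell^2/8$ by Lemma 8, and $K\sim1/(8\delta^2)$ as $\delta\to\infty$.

## III. Optimization with a cooling schedule: the effective criterion

**Definition 2.** Let $\Lambda_\theta(s)=\log E_\theta(g+\delta)^s$. The effective criterion at rate $r\ge0$ is
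$$F_r(\theta)=\inf_{0<s\le1}\frac{\Lambda_\theta(s)+(1-s)r}{s}.\tag{4}$$

As $r$ grows, $F_r$ increases from $F_0=E_\theta\log(g+\delta)$ to $\log(U+\delta)$.

**Theorem 1.** Suppose that $c\le q_k\le1/c$ for some $c>0$ and all $k$, and that $(\log k)/J_k\to r\in[0,\infty)$. Then, in every problem,
$$F_r(\theta_k)\longrightarrow\operatorname*{ess\,sup}_\Theta F_r\quad\text{in probability.}$$

The reason is that the mean of $W_J$ comes from exponentially rare samples. A run of $e^{rJ}$ steps only sees events of probability at least about $e^{-rJ}$, so it undervalues noisy points.

**Corollary 2.** Under the hypotheses of Theorem 1, $U(\theta_k)\to\operatorname{ess\,sup}U$ in probability in every problem if and only if $r\ge K$. If $r<K$, there is a problem with $\min U<\operatorname{ess\,sup}U$ in which $U(\theta_k)\to\min U$ in probability.

The schedule $J_k\sim C\log k$ is therefore universally valid exactly when $C\le1/K$. The minorization behind [1, Prop. 9] has constant $e^{-\ell J}$, so arguments based on it cannot go beyond $C=1/\ell$. This is smaller than $1/K$ by a factor of at least $8\delta$. Every algebraic schedule has $r=0$.

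## IV. Finite-time guarantees

Let $\mathcal C(k,J)$ be the confidence of $\theta_k$ for a constant exponent $J$ and the uniform proposal $q_k\equiv1$. For $s\in[0,1]$ define
$$h_u(s)=\log\frac{(u+\epsilon)(1+\delta)^s+(1-u-\epsilon)\delta^s}{(u+\delta)^s},\qquad h(s)=\min_{0\le u\le1-\epsilon}h_u(s).\tag{5}$$
This compares a Bernoulli payoff of mean $u+\epsilon$ with a sure payoff $u$. The function $h$ is continuous, with $h(0)=0$ and $h(1)=\log\frac{1+\delta}{1+\delta-\epsilon}$. We show in the Appendix that
$$\gamma:=\inf_{0<s\le1}\frac{h(s)}s=\ell\epsilon-K.\tag{6}$$

**Theorem 3.** For $k\ge0$ and $J\ge1$, let $Q=\alpha\min_{0\le s\le1}(k+1)^{1-s}e^{Jh(s)}$. Then
$$1-\frac{2e^{\ell\sqrt J/4}}{Q}\le\mathcal C(k,J)\le\alpha+Q.\tag{7}$$

Let $k^*$ be the least $k$ such that $\mathcal C(k,J)\ge\rho$ for some $J$. Call a pair $(\xi,t)\in[0,\infty)^2$ *feasible* if
$$(1-s)\xi+t\,h(s)\ge1\quad\text{for all }s\in[0,1].\tag{8}$$
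Let $\kappa=\kappa(\epsilon,\delta)$ be the infimum of $\xi$ over feasible pairs.

**Theorem 4.**

(a) If $\alpha<\rho/2$, then $k^*+1\ge((\rho-\alpha)/\alpha)^\kappa$. Moreover,
$$\lim_{\alpha\to0}\frac{\log k^*}{\log(1/\alpha)}=\kappa.$$

(b) $\kappa=1$ if $\epsilon\ge K/\ell$, and $\kappa>1$ otherwise.

(c) With $\kappa_0=\dfrac{1-2\epsilon}{4\epsilon(1+2\delta)}$,
$$\max\{1,\kappa_0\}\le\kappa\le\max\Big\{1,\frac{(1+\delta)\ell^2}{8\epsilon}\Big\}.\tag{9}$$
In particular, $\kappa\sim\max\{1,1/(8\epsilon\delta)\}$ as $\epsilon\to0$ and $\delta\to\infty$.

(d) For fixed $\delta$, $\epsilon\kappa\to(1+\delta)K$ as $\epsilon\to0$.

The exponent in [1, Prop. 9] is $(1+\epsilon+\delta)\ell/\epsilon$, which exceeds $1/\epsilon$ for every $\delta$. By (9), the true exponent stays bounded as $\epsilon\to0$ exactly when $\epsilon\delta$ stays away from zero. The offset that minimizes $J$ in [1, Prop. 6] remains bounded as $\epsilon\to0$, so it lies in the exponential regime.

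Neither a better proposal nor a cooling schedule removes this obstacle.

**Proposition 5.** Let $s\in(0,1)$ satisfy $h(s)<0$. Such an $s$ exists whenever $\epsilon<K/\ell$, and $s=1-1/\kappa_0$ qualifies if $\kappa_0>1$.

(a) For each $\beta\in(\alpha,1)$ there is a problem in which, for every constant $J$, all proposal densities and every $k$,
$$P(\theta_k\in\Theta(\epsilon,\alpha))\le\beta+\beta^s(k+1)^{1-s}.$$

(b) For every schedule and all symmetric proposal densities, the confidence of $\theta_k$ is at most
$$\frac{\alpha}{1-\alpha}\Big(1+\frac{k^{1-s}}{1-s}\Big).$$

In (a), the proposals may be designed with full knowledge of the problem. By (b), cooling with symmetric proposals does not move the threshold in Theorem 4(b). Taking $\alpha=\epsilon^2$ also shows that, for bounded $\delta$, it cannot make $k$ polynomial in $1/\epsilon$ and $1/\alpha$.

Above the threshold, no cooling is needed.

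**Proposition 6.** If $\gamma>0$, then $\mathcal C(k,J)\ge\rho$ whenever
$$k+1\ge\frac2\alpha\log\frac2{1-\rho},\qquad J\ge\frac1\gamma\Big[\ell+\log\frac4{\alpha(1-\rho)}\Big].\tag{10}$$
The choice $\delta=1/(e^{4\epsilon}-1)$ gives $\ell=4\epsilon$ and $\gamma\ge2\epsilon^2$.

## V. Numerical examples

For $\epsilon=\alpha=0.01$ and equilibrium confidence $0.99$, the offset selected in [1] is $\delta=0.15$. With $s=21/22$ and $u=0.41$,
$$0.42\,(1.15)^s+0.58\,(0.15)^s<0.5748<0.5749<(0.56)^s,$$
so $h(s)<0$. Apply Proposition 5(a) with $\beta=0.0101$. It gives a problem in which success with probability $0.99$ takes more than $10^{41}$ iterations, for every constant $J$ and every proposal.

With $\delta=1/(e^{0.04}-1)\approx24.5$, Proposition 6 gives confidence $0.99$ after $1{,}059$ iterations with $J=53{,}184$. This is fewer than $6\times10^7$ evaluations of $g$.

The effect also occurs in linear problems. Let $\Theta=[0,1]$ and $g=(1-\theta)/2+\theta\boldsymbol x$, where $\boldsymbol x$ is Bernoulli with mean $0.55$. Then $U=0.5+0.05\,\theta$ is maximal at $\theta=1$. For $\delta=0.15$,
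$$F_0(\theta)=0.55\log(0.65+\theta/2)+0.45\log(0.65-\theta/2).$$
By Theorem 1, every algebraic schedule with the uniform proposal gives $\theta_k\to0.13$ in probability.

If $g+\delta$ equals $U+\delta$ times a noise whose law does not depend on $\theta$, then $F_r-\log(U+\delta)$ is constant and the effect disappears. The experiment in [1] is close to this form.

## VI. Comparison with other approaches to stochastic optimization

A *batch method* chooses $N$ distinct points in turn, each as an arbitrary randomized function of the past. It observes $J$ independent values of $g$ at each point and returns one of the points. Its cost is $NJ$. Algorithm II with constant $J$ is a batch method with $N=k+1$. So is Vidyasagar's method [18] when the noise is drawn independently at each point.

Let $d(p\|u)$ be the relative entropy between Bernoulli laws, and put $I(\epsilon)=\min_{0<u\le1-\epsilon}d(u+\epsilon\|u)$.

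**Theorem 7.** Fix $\epsilon$ and $\rho$. As $\alpha\to0$, the least cost of a batch method with confidence at least $\rho$ is
$$(1+o(1))\,\frac{1}{I(\epsilon)}\,\log\frac1{1-\rho}\cdot\frac1\alpha\log\frac1\alpha.\tag{11}$$
Algorithm II with the uniform proposal and suitable $k,J$ attains (11) for exactly one fixed offset. This offset is the solution of
$$\ell\epsilon=(1-\delta\ell)\big((1+\delta)\ell-1\big),\tag{12}$$
and it satisfies $\delta\sim1/(4\epsilon)$ as $\epsilon\to0$.

At this offset, for small $\epsilon$, the variance of $\log W_J$ at a point can be about $2\log(1/\alpha)$. The tuning recommended for pseudo-marginal *sampling* keeps that variance bounded [19].

Theorem 7 concerns batch methods only. Methods that vary the number of samples between points can remove the factor $\log(1/\alpha)$ at fixed $\rho$, for example by applying median elimination [20] to $O(1/\alpha)$ uniform points. Their dependence on $\rho$ is studied in [21].

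## VII. Conclusions

The offset controls how risk-averse Algorithm II is before equilibrium. Through $K$ it determines the fastest valid cooling rate, and whether the exponent $\kappa$ equals one or grows like $1/\epsilon$. An offset near $1/(4\epsilon)$ makes the unmodified algorithm polynomial, and the offset (12) makes it asymptotically optimal among batch methods. Our lower bounds do not cover interacting particle systems, or cooling combined with arbitrary nonsymmetric proposals.

## Appendix

Write $\tilde z_0=z_0$, $a=\log(1/\alpha)$ and $\nu(f)=\int f\,d\nu$. Two facts are used repeatedly.

- **(F1)** Step $k$ is a Metropolis-Hastings kernel with invariant measure $W_{J_k}\nu$. It therefore preserves any inequality $\mu\le CW_{J_k}\nu$ between measures.
- **(F2)** The state $z_k$ is one of $\tilde z_0,\dots,\tilde z_k$.

We first establish two lemmas.

**Lemma 8.**

(a) $\max_{0\le u\le1}[\log(1+u/\delta)-u\ell]=K$, attained at $u_*=1/\ell-\delta\in(0,\frac12)$. Also $0<K\le\ell^2/8$.

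(b) Let $g\in[0,1]$ be random and $Z=(g+\delta)/E(g+\delta)$. Then $E[Z\log Z]\le K$, with equality when $g$ is Bernoulli with mean $p_*=\delta(1+\delta)\ell-\delta\in(0,1)$.

*Proof.* The number $1/\ell$ is the logarithmic mean of $\delta$ and $1+\delta$, so it lies in $(\delta,\delta+\frac12)$. This gives the ranges of $u_*$ and $p_*$, and $K>0$. The maximum in (a) follows by differentiation. Since $1+u/\delta=1-u+ue^\ell$, Hoeffding's lemma [22] gives $K\le\ell^2/8$.

For (b), put $v=E(g+\delta)$ and bound $y\log y$ by its chord on $[\delta,1+\delta]$. This gives
$$E[Z\log Z]\le\delta\ell+\log(1+\delta)-\frac{\delta(1+\delta)\ell}{v}-\log v,$$
with equality for Bernoulli $g$. The right side is maximal at $v=\delta(1+\delta)\ell$, where it equals $K$. ∎

**Lemma 9.** Let $S$ be a sum of $J$ independent variables, each confined to an interval of length $\ell$. Let $M=\min_{0\le s\le1}Ee^{sS}$. Then
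$$e^{-\ell\sqrt J/4}M\le E\min(1,e^S)\le M.$$

*Proof.* Let $s$ be a minimizer and put $\psi=sS^++(1-s)S^-\ge0$. Then $\min(1,e^S)=e^{sS-\psi}$, which gives the upper bound.

Let $\tilde E$ be expectation under the law tilted by $e^{sS}$. By Jensen's inequality, $E\min(1,e^S)\ge Me^{-\tilde E\psi}$. Minimality gives $\tilde ES=0$ if $0<s<1$, $\tilde ES\ge0$ if $s=0$, and $\tilde ES\le0$ if $s=1$. In each case $\tilde E\psi\le\frac12\tilde E|S-\tilde ES|$. The summands remain independent after tilting, so the tilted variance of $S$ is at most $J\ell^2/4$. Hence $\tilde E\psi\le\ell\sqrt J/4$. ∎

**Proof of Theorem 1.** Let $F^*=\operatorname{ess\,sup}F_r$. Fix $\eta>0$ and put
$$G=\{F_r>F^*-\eta\},\qquad B=\{F_r<F^*-3\eta\}.$$
Then $\lambda(G)>0$. By (F2), the law of $z_i$ is at most $(i+1)\nu/c$. In particular $F_r(\theta_k)\le F^*$ almost surely, and it suffices to show that $P(\theta_k\in B)\to0$.

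*The case $r=0$.* Fix $m$ and consider the steps $k-m<i\le k$, for which $J_i/\log k\to\infty$. Hoeffding's inequality and a union bound show that, with probability tending to one,
$$\big|J_i^{-1}\log W_{J_i}(\tilde z_j)-F_0(\tilde\theta_j)\big|\le\frac\eta{3m},\qquad\frac{|\log V_i|+2|\log c|}{J_i}\le\frac\eta{3m}$$
for all these $i$ and all $j\le k$. On this event, whether step $i$ accepts or rejects, (2) gives
$$F_0(\theta_i)\ge\max\{F_0(\theta_{i-1}),F_0(\tilde\theta_i)\}-\eta/m.$$
So $\theta_k\notin B$ if one of the last $m$ proposals lies in $G$. Hence $\limsup_k P(\theta_k\in B)\le(1-c\lambda(G))^m$, and $m$ is arbitrary.

*The case $r>0$.* Write $J=J_k$, $W=W_J$ and $k_0=\lceil k/2\rceil$. Then $k=e^{rJ+o(J)}$ and $A:=e^{\ell(J-J_{k_0})}=e^{o(J)}$. Put
$$y=F^*+r-2\eta,\quad T=e^{Jy},\quad\omega=\min(1,W/T),\quad s_0=\frac r{2(r+\ell)}.$$
We have three estimates.

- For every $\theta$ and $s\le s_0$, $\Lambda_\theta(s)-sy\ge-s(\ell+r)\ge-r/2$.
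- For $\theta\in G$ and $s\ge s_0$, (4) gives $\Lambda_\theta(s)-sy\ge-r+s_0\eta$.
- For $\theta\in B$, (4) gives an $s$ with $\Lambda_\theta(s)-sy<-r-s\eta$. By the first estimate, this $s$ exceeds $s_0$.

Apply Lemma 9 to $S=\log(W/T)$ at each $\theta$. For some $b>0$ and all large $k$, we obtain
$$k\,\nu(\omega)\ge e^{bJ},\qquad k\,\nu(\omega1_B)\le e^{-bJ}.\tag{13}$$

Define a stopping time $\tau$ as follows. If $W(z_{k_0})\ge T$, set $\tau=k_0$. Otherwise let $\tau$ be the first $i>k_0$ at which the proposal is accepted and $V_i\le\omega(\tilde z_i)$.

Let $k_0<i\le k$. On $\{\tau\ge i\}$ we have $W(z_{i-1})<T$, since accepting a state with $W\ge T$ triggers $\tau$. The right side of (2) is then at least $c^2\omega(\tilde z_i)/A$. So, given the past, $\tau=i$ with probability at least $c^3\nu(\omega)/A$. By (13), $P(\tau>k)\to0$.

On $\{\tau=k_0\}$, the law of $z_{k_0}$ is at most $(k_0+1)W\nu/(cT)$. On $\{\tau=i\}$ with $i>k_0$, the law of $z_i$ is at most $W\nu/(cT)$. Next,
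$$W\le(1+\delta)^{J-J_i}W_{J_i},\qquad W_{J_j}\le\delta^{-(J_{j+1}-J_j)}W_{J_{j+1}}.$$
Together with (F1), this shows that a measure bounded by $W\nu$ at a time $i\in[k_0,k]$ evolves into one bounded by $AW\nu$ at time $k$.

Summing over the values of $\tau$, the law of $z_k$ on $\{\tau\le k\}$ is at most $(k+1)AW\nu/(cT)$. It is also at most $(k+1)\nu/c$, and hence at most $(k+1)A\,\omega\nu/c$. By (13),
$$P(\theta_k\in B)\le P(\tau>k)+(k+1)A\,\nu(\omega1_B)/c\to0.\qquad∎$$

**Proof of Corollary 2.** The convex function $\Lambda_\theta(s)+(1-s)r-s\Lambda_\theta(1)$ vanishes at $s=1$. It is nonnegative on $[0,1]$ exactly when its derivative at $1$ is nonpositive. So $F_r(\theta)=\log(U(\theta)+\delta)$ exactly when
$$r\ge\Lambda_\theta'(1)-\Lambda_\theta(1)=E_\theta[Z\log Z].$$
If $r\ge K$, this holds everywhere by Lemma 8(b), and Theorem 1 applies.

If $r<K$, let $g$ be Bernoulli with mean $p_*$ on half of $\Theta$. On that half, $\log\delta\le F_r<\log(p_*+\delta)$. On the other half let $g\equiv u$, where $u<p_*$ and $\log(u+\delta)$ exceeds this value of $F_r$. By Theorem 1, $\theta_k$ lies in the second half with probability tending to one. ∎

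**Proof of Theorem 3.**

*Lower bound.* Fix a problem and let $p=\inf\{y:\lambda(U>y)\le\alpha\}$. Then $\lambda(U>p)\le\alpha\le\lambda(U\ge p)$. Put $u=p-\epsilon$ and $B=\{U<u\}$. Every point outside $B$ lies in $\Theta(\epsilon,\alpha)$, so we may assume $u>0$. Let $\bar W=W_J/(u+\delta)^J$, so that $\nu(\bar W1_B)\le1$.

For $T>0$ let $\omega=\min(1,\bar W/T)$. Introduce an extra uniform variable $V_0$, and let $\tau$ be the first $i\ge0$ with $V_i\le\omega(\tilde z_i)$. All earlier proposals have $\bar W<T$, so $z_\tau=\tilde z_\tau$. Given $\tau=i$, this state has law
$$\frac{\omega\nu}{\nu(\omega)}\le\frac{\bar W\nu}{T\nu(\omega)}.$$
By (F1), the bound persists at later times. Therefore
$$P(\theta_k\in B)\le e^{-(k+1)\nu(\omega)}+\frac1{T\nu(\omega)}.\tag{14}$$

By concavity, $(g+\delta)^s\ge g(1+\delta)^s+(1-g)\delta^s$. Hence $E_\theta\bar W^s\ge e^{Jh(s)}$ whenever $U(\theta)\ge p$. For $T=k+1$, Lemma 9 now gives $T\nu(\omega)\ge Qe^{-\ell\sqrt J/4}$. Substitute this in (14) and use $e^{-y}\le1/y$.

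*Upper bound.* Take $0\le u<1-\epsilon$, $p\in(u+\epsilon,1]$ and a set $G$ of measure $\beta\in(\alpha,1)$. Let $g$ be Bernoulli with mean $p$ on $G$, and let $g\equiv u$ elsewhere. Then $\Theta(\epsilon,\alpha)=G$. Put $\bar W=W_J/(u+\delta)^J$, and write $E_G,P_G$ for fresh samples at a point of $G$.

Since $\bar W=1$ off $G$, we have $\nu\le\bar W\nu+1_G\nu$. By (F1), the law of $z_k$ is at most $\bar W\nu$ plus a measure of mass $\beta$. Thus
$$P(\theta_k\in G,\ \bar W(z_k)\le T)\le\beta+\beta E_G[\bar W;\bar W\le T].$$
Suppose that the expected number of $i\le k$ with $\tilde\theta_i\in G$ is at most $\beta T$. By (F2),
$$P(\theta_k\in G,\ \bar W(z_k)>T)\le\beta T\,P_G(\bar W>T).$$
Adding the two bounds gives, for every $s\in[0,1]$,
$$P(\theta_k\in G)\le\beta+\beta E_G\min(\bar W,T)\le\beta+\beta T^{1-s}E_G\bar W^s.\tag{15}$$
This argument holds for arbitrary proposals. For the uniform proposal we may take $T=k+1$. Let $\beta\downarrow\alpha$ and $p\downarrow u+\epsilon$, and take the infimum over $u$ and $s$. ∎

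**Proof of (6) and Theorem 4.** Each $h_u$ is convex with $h_u(0)=0$, so
$$\inf_{0<s\le1}h_u(s)/s=h_u'(0)=\ell\epsilon-[\log(1+u/\delta)-u\ell].$$
Since $u_*<\frac12\le1-\epsilon$, Lemma 8(a) gives (6).

Write $h_u(s)=sh_u(1)+\varphi(s)$, where $\varphi(s)=\log EZ^s$ and $Z$ is as in Lemma 8(b) for a Bernoulli payoff of mean $u+\epsilon$. Then $\varphi(0)=\varphi(1)=0$, $0\le\varphi''\le\ell^2/4$ and $\varphi'(1)\le K$. Also $h_u(1)\ge\epsilon':=\epsilon/(1+\delta)$. Hence
$$h(s)\ge s\epsilon'-(1-s)K,\qquad h(s)\ge s\epsilon'-s(1-s)\ell^2/8.\tag{16}$$
By the first inequality, $(1+K/\epsilon',\,1/\epsilon')$ is feasible. From (8) we also have $\kappa\ge1/(1-s)$ whenever $h(s)\le0$. In particular $1\le\kappa<\infty$.

(a) Suppose $\mathcal C(k,J)\ge\rho$, and put $a'=\log((\rho-\alpha)/\alpha)>0$. By (7), $Q\ge\rho-\alpha$. This says that $(\log(k+1)/a',\,J/a')$ is feasible, which proves the lower bound.

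Conversely, let $(\xi,t)$ be feasible and $\eta>0$. Take $k+1=\lceil e^{(1+\eta)\xi a}\rceil$ and $J=\lceil(1+\eta)ta\rceil$. Then $\log Q\ge\eta a-O(1)$, while $\sqrt J=o(a)$. By (7), $\mathcal C(k,J)\to1$ as $\alpha\to0$.

(b) If $\gamma<0$, then $h(s)<0$ for some $s\in(0,1)$, so $\kappa>1$. Suppose $\gamma\ge0$. The function $h_u$ is strictly convex for $u<1-\epsilon$, and $h_{1-\epsilon}$ is linear with positive slope. So $h>0$ on $(0,1]$. For any $\xi>1$, (8) holds automatically on $[0,1-1/\xi]$, and it holds on the remaining interval once $t$ is large. Hence $\kappa=1$.

(c) Let $\xi>1$ with $\xi\ge\ell^2/(8\epsilon')$. By (16),
$$h(s)\ge\epsilon's[1-\xi(1-s)]\ge\epsilon'(1-1/\xi)[1-\xi(1-s)],$$
since the last two expressions differ by $\epsilon'[1-\xi(1-s)]^2/\xi$. So $(\xi,t)$ is feasible with $1/t=\epsilon'(1-1/\xi)$. This proves the upper bound.

For the lower bound, take $u=\frac12-\epsilon$ and $v=\delta+\frac12$. For $0<s,y<1$, the binomial series gives $\frac12[(1+y)^s+(1-y)^s]\le1-\frac12s(1-s)y^2$. With $y=1/(2v)$, this yields
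$$h(s)<s\Big[\frac\epsilon{v-\epsilon}-\frac{1-s}{8v^2}\Big].\tag{17}$$
Since $\kappa_0\le(v-\epsilon)/(8\epsilon v^2)$, we get $h(1-1/\kappa_0)<0$ whenever $\kappa_0>1$.

(d) The feasible pair found after (16) gives $\epsilon\kappa\le\epsilon+(1+\delta)K$. Conversely, every feasible pair has $t\ge1/h(1)$. So
$$\kappa\ge\frac{-h(s)}{(1-s)h(1)}\quad\text{whenever }h(s)<0.$$
Fix $s\in(0,1)$ and take $u=p_*-\epsilon$, so that $\varphi$ does not depend on $\epsilon$. As $\epsilon\to0$, we have $h(s)\le\varphi(s)+o(1)<0$ and $h(1)\sim\epsilon'$. Therefore
$$\liminf_{\epsilon\to0}\epsilon\kappa\ge(1+\delta)\frac{-\varphi(s)}{1-s}.$$
Let $s\uparrow1$ and use $\varphi'(1)=K$. ∎

To prove Proposition 5 we need a reduction. Fix a *good* and a *bad* law for $g$, with means $p$ and $u$, and a number $\beta\in(0,1)$. In the *labelled model*, each point that a method visits is independently declared good with probability $\beta$. Its samples then follow the corresponding law.

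**Lemma 10.** Let $p>u+\epsilon$ and $\beta>\alpha$. Suppose that, in the labelled model, a method visits $N$ almost surely distinct points and returns one of them. Then its confidence is at most the probability that the returned point is good in that model.

*Proof.* Partition $\mathbb R^n$ into dyadic cubes of side $2^{-m}$, and declare each cube good independently with probability $\beta$. This defines a random problem with good set $G_m\subseteq\Theta$. By Chebyshev's inequality, $\lambda(G_m)\to\beta$ in probability. When $\lambda(G_m)>\alpha$, we have $\Theta(\epsilon,\alpha)=G_m$. So the confidence is at most $P(\text{output}\in G_m)+o(1)$.

The run on the random problem can be coupled with the labelled run so that they agree unless two points of the labelled run share a cube. The law of the labelled run does not depend on $m$, and its points are distinct. The probability of disagreement therefore tends to zero. ∎

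**Proof of Proposition 5.** The claims about $s$ follow from (6) and (17). Since $h(s)<0$, we can choose $u$ and $p>u+\epsilon$ in the problem used for (15) so that $E_G\bar W_J^s\le1$ for all $J$, where $\bar W_J=W_J/(u+\delta)^J$. Part (a) is then (15) with $T=(k+1)/\beta$.

For (b), use these two laws in the labelled model. The visited points are distinct because the proposals have densities. By symmetry, the proposal ratio in (2) equals one.

A bad proposal has $\bar W_J=1$. So, given its samples and the past, a good current state survives step $j$ with probability at most $f(\bar W_{J_j})$, where
$$f(w)=1-(1-\beta)\min(1,1/w).$$
Using $e^{-y}\le y^{-s}$ when $w>1$, we have for all $m\ge1$
$$f(w)^m\le\beta^m+\Big(\frac w{(1-\beta)m}\Big)^s.$$
By the inequality of arithmetic and geometric means, the probability that $\tilde z_{k-m}$ is good and equals $z_k$ is at most
$$\beta E_G\prod_{j=k-m+1}^kf(\bar W_{J_j})\le\frac\beta m\sum_{j=k-m+1}^kE_G\big[f(\bar W_{J_j})^m\big]\le\beta\Big[\beta^m+\frac{m^{-s}}{1-\beta}\Big].$$
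For $m=0$ the probability is at most $\beta$. Summing over $0\le m\le k$ gives at most $\frac\beta{1-\beta}\big(1+\frac{k^{1-s}}{1-s}\big)$. Apply Lemma 10 and let $\beta\downarrow\alpha$. ∎

**Proof of Proposition 6.** Use the notation of (14). The function $\omega$ is concave and nondecreasing in each sampled value of $g$. So, when $U(\theta)\ge p$, its mean is at least its mean under Bernoulli samples with mean $p$.

If $X$ of those samples equal one, Lemma 8(a) gives
$$\log\bar W=\ell X-J\log(1+u/\delta)\ge J\gamma+\ell(X-Jp).$$
Hence
$$\nu(\omega)\ge\alpha\,P\big(J\gamma+\ell(X-Jp)\ge\log T\big),\qquad X\sim\mathrm{Bin}(J,p).\tag{18}$$
A binomial median is at least $\lfloor Jp\rfloor$ [23]. So $T=e^{J\gamma-\ell}$ gives $\nu(\omega)\ge\alpha/2$. Under (10), each term in (14) is then at most $(1-\rho)/2$. The last claim follows from $K\le\ell^2/8$. ∎

**Proof of Theorem 7.**

*The offset.* Consider the right side of (12) divided by $\ell$, as a function of $\ell$. It is positive and continuous, is asymptotic to $\ell/4$ at zero, and tends to one at infinity. So (12) has a solution, and solutions satisfy $\delta\sim1/(4\epsilon)$ as $\epsilon\to0$.

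Fix a solution. Recall that
$$d(p\|u)=\sup_{l\in\mathbb R}\,[lp-\log(1-u+ue^l)].\tag{19}$$
For $0<u,p<1$, the supremum is attained only at the $l$ with $ue^l/(1-u+ue^l)=p$. Equation (12) says that this $l$ is $\ell$ when $u=u_*$ and $p=u_*+\epsilon$. Therefore $d(u_*+\epsilon\|u_*)=\ell\epsilon-K=\gamma$.

For every other $u$, (19) and Lemma 8(a) give $d(u+\epsilon\|u)\ge\gamma$. Thus $\gamma=I:=I(\epsilon)$. A different offset, with constants $\ell'$ and $\gamma'$, satisfies
$$\gamma'\le\ell'(u_*+\epsilon)-\log(1-u_*+u_*e^{\ell'})<I.\tag{20}$$
In particular, the solution of (12) is unique.

*Attainment.* Fix $\eta>0$ and take
$$J=\lceil(1+2\eta)a/I\rceil,\qquad k+1=\Big\lceil\frac{1+\eta}\alpha\log\frac1{1-\rho}\Big\rceil,\qquad T=e^{(1+\eta)a}.$$
By (18) and Chebyshev's inequality, $\nu(\omega)\ge(1-o(1))\alpha$ uniformly over problems. By (14), the failure probability is at most $(1-\rho)^{1+\eta}+o(1)$, which is eventually below $1-\rho$. Since $\eta$ is arbitrary, (11) is attained.

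*Lower bound.* Take a batch method with confidence at least $\rho$. Apply Lemma 10 with Bernoulli laws of means $u_*$ and $p>u_*+\epsilon$. The success probability in the labelled model is a polynomial in $(\beta,p)$, so it is still at least $\rho$ at $\beta=\alpha$ and $p=u_*+\epsilon$. It follows that $\rho\le1-(1-\alpha)^N$, so
$$N\ge\frac{1-o(1)}\alpha\log\frac1{1-\rho}.\tag{21}$$

Let $L$ be the likelihood ratio, good against bad, of the $J$ samples at a point. Given all observations and the method's own randomness, that point is good with probability at most $\alpha L/(1-\alpha)$. Hence, for every $T>0$,
$$\rho\le\frac{\alpha T}{1-\alpha}+N\alpha\,P(L>T\mid\text{good}).\tag{22}$$

We may assume $N\alpha=O(a)$, since otherwise the cost exceeds (11). Suppose that $J\le(1-2\eta)a/I$ along a sequence $\alpha\to0$, and take $T=e^{(1-\eta)a}$. At a good point, $\log L$ is a sum of $J$ independent terms with mean $I$ and range $\ell$. Hoeffding's inequality gives
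$$P(L>T\mid\text{good})\le\exp(-2\eta^2Ia/\ell^2).$$
The right side of (22) then tends to zero, a contradiction. So $J\ge(1-o(1))a/I$, which together with (21) proves (11).

*Uniqueness.* Suppose that Algorithm II attains (11) with a fixed offset whose constant in (6) is $\gamma'$. The two lower bounds force $\log(k+1)/a\to1$ and $J/a\to1/I$. By the proof of Theorem 4(a), and because the feasible set is closed, $(1,1/I)$ is feasible for that offset. By (8) this means $\gamma'\ge I$. By (20), the offset is the solution of (12). ∎
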